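\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ones}{{\bf 1}}
\newcommand{\wh}{\widehat}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\title{Component-wise limits of positive fixed point iterations for the square root of a singular M-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=I-N$, $N\ge0$, be an $n\times n$ singular M-matrix with semisimple zero eigenvalue. We study the fixed-point iterations for $A^{1/2}$ that start from the identity and are given by a power series with nonnegative constant coefficients and radius of convergence larger than 1. The natural and U-based iterations are examples. Let $\mu$ be the smallest modulus of the nonzero eigenvalues of $A$, and $\kappa$ the sum of their reciprocal moduli. We prove that, in exact arithmetic, the off-diagonal entries reach relative accuracy $\epsilon\le1/2$ within
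$O\bigl(\sqrt{\kappa\log(1/\epsilon)}+\mu^{-1/2}\log(1/\epsilon)\bigr)$
steps, with a constant that depends only on the iteration. For small $\epsilon$, no iteration in the class improves on this order: for every choice of nonzero eigenvalues in $(0,1]$ with $\mu\le1/2$, the Laplacian of a directed path attains it. Thus one correct digit may cost order $\sqrt n$ steps even when the convergence rate does not depend on $n$. We also show by an example that the natural iteration, with rounding to nearest and recursive summation, is not self-correcting. The triplet-based U-based iteration is self-correcting if 0 is a simple eigenvalue with a positive eigenvector and the precision is high enough.
\end{abstract}

\section{Introduction}
Our concern is the cost of computing the principal square root of a singular M-matrix with a small relative error in every entry. After scaling, such a matrix has the form $A=I-N$, with $N\ge0$ and $\rho(N)=1$. If 0 is a semisimple eigenvalue, then $A^{1/2}=I-G$, where $G\ge0$ solves $X^2-2X+N=0$ \cite{as82}. Graph Laplacians are the main example, and for them the entries of $G$ may range over many orders of magnitude.

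Bini, Iannazzo, Meini and Meng gave a cancellation-free version of Cyclic Reduction (CR) for this problem in \cite{uno}. In \cite{due}, they proposed two methods with cheaper steps, the \emph{natural} and the \emph{U-based} iteration,
\begin{equation}\label{eq:two}
X_{k+1}=\tfrac12(X_k^2+N),\qquad X_{k+1}=(2I-X_k)^{-1}N .
\end{equation}
They proved that both converge linearly from $X_0=I$ when 0 is a simple eigenvalue of $A$ with a positive eigenvector. The rate is governed by the second largest modulus $\lambda$ of the eigenvalues of $G$. A similar benefit of stochastic starting matrices is known for M/G/1-type Markov chains \cite{blm}. These are asymptotic statements, and they do not tell when the small entries become accurate. Concerning rounding errors, \cite[Section 6]{due} assumes that each step contracts the component-wise error and deduces a limiting accuracy of order $u/(1-\lambda)$, where $u$ is the unit roundoff.

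Here we determine how far these results can be improved. We consider all \emph{positive iterations}, that is, those given by a power series in $X_k$ and $N$ with nonnegative constant coefficients and radius of convergence larger than 1. Denote the nonzero eigenvalues of $A$, counted with multiplicity, by $\mu_j$, and set
\begin{equation}\label{eq:mk}
\mu=\min_j|\mu_j|,\qquad \kappa=\sum_j|\mu_j|^{-1}.
\end{equation}
For an irreducible stochastic $N$ with real spectrum, $\kappa$ is Kemeny's constant. We show that, from $X_0=I$, every positive iteration computes the off-diagonal entries with relative accuracy $\epsilon\le1/2$ within a constant times
\begin{equation}\label{eq:count}
\sqrt{\kappa\log(1/\epsilon)}+\frac{\log(1/\epsilon)}{\sqrt\mu}
\end{equation}
steps. The constant depends only on the iteration, and the size of the entries plays no role. Conversely, for small $\epsilon$ and for any $\mu_1,\dots,\mu_{n-1}\in(0,1]$ with $\mu\le1/2$, there is a Laplacian with these nonzero eigenvalues on which every positive iteration needs order \eqref{eq:count} steps.

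For these spectra $1-\lambda=\sqrt\mu$, so the second term in \eqref{eq:count} is the one suggested by the rates of \cite{due}. The first term is not visible in those rates. It grows like $\sqrt n$ when the $\mu_j$ are equal, and no choice of positive iteration removes it. CR is not a positive iteration and is not subject to this bound.

In floating point, the two iterations \eqref{eq:two} behave differently. We give exactly representable matrices of order 66 on which the natural iteration, with recursive summation, drifts to an error of order at least $\sqrt u/(1-\lambda)$. In a range of small values of $1-\lambda$, none of its iterates has error below $u/(1-\lambda)^2$. Hence the estimate of \cite[Section 6]{due} fails for this method. For the U-based iteration we prove the limiting accuracy $u/(1-\lambda)$, up to a factor depending on $n$ and provided that this quantity is small enough. An example shows that it cannot be improved.

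Some of our tools come from other areas. The scalar versions of \eqref{eq:two} are the recurrences that count trees by height. The square root scale and theta function limits are classical there \cite{bkr,fo82}, and Lemma~\ref{lem:scalar} and Theorem~\ref{th:theta} are variants of that analysis. Our integration contour is the one of singularity analysis \cite{fo90}. What we add is the passage to the entries of an arbitrary M-matrix, with matching bounds for each spectrum in the above range. For the exponential of an essentially nonnegative matrix, component-wise truncation bounds are given in \cite{sgx}. Linear drift of rounding errors is known for stationary methods applied to singular linear systems \cite{hk}.

Section~\ref{sec:prel} collects bounds on the resolvent. Section~\ref{sec:scalar} defines positive iterations and studies their scalar versions. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bound. Section~\ref{sec:fp} deals with rounding errors, and Section~\ref{sec:concl} draws the conclusions.

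\section{Preliminaries}\label{sec:prel}
Throughout, $A=I-N\ne0$ has order $n\ge2$, with $N\ge0$ and $\rho(N)=1$, and 0 is a semisimple eigenvalue of $A$. We have $G=(g_{ij})=g(N)$, where $g(z)=1-\sqrt{1-z}$. Inequalities and moduli of matrices are component-wise. The error of $X=(x_{ij})$ is
\[
\err(X)=\max_{i\ne j}\frac{|x_{ij}-g_{ij}|}{g_{ij}},\qquad 0/0:=0 .
\]
The algorithms of \cite{due} recover the diagonal of $A^{1/2}$ from the other entries by means of a vector $\bm u>0$ with $A\bm u=0$. The relative error of the recovered diagonal is then at most $\err(X)$. Note that $\err$ is unchanged if the same positive diagonal similarity is applied to $A$ and $X$.

\subsection{Component-wise bounds on the resolvent}
We need the following consequence of the all minors matrix tree theorem \cite{chaiken}.
\begin{itemize}
\item[(F)] Let a square matrix $M$ have off-diagonal entries $-w_{ij}$ and row sums $v_i$. Then $\det M$ and the entries of $\adj M$ are polynomials in the $w_{ij}$ and $v_i$ with nonnegative coefficients. Each monomial has at most one factor from each row.
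\end{itemize}

\begin{lemma}\label{lem:res}
For $r>0$, the matrix $R(r)=(rI+A)^{-1}$ is nonnegative and nonincreasing in $r$. Moreover, for complex $t$,
\begin{itemize}
\item[(a)] $|(tI-A)^{-1}|\le R(r)$ if $|t-1|\ge1+r$;
\item[(b)] $|(tI-A)^{-1}|\le e^{3\kappa r}R(r)$ if $|t|=r\le\mu/2$;
\item[(c)] $g_{ij}=\frac1\pi\int_0^\infty x^{1/2}R(x)_{ij}\,dx\ge\frac2{3\pi}r^{3/2}R(r)_{ij}$ for $i\ne j$.
\end{itemize}
\end{lemma}
\begin{proof}
The first claim and (a) follow from $(A-tI)^{-1}=\sum_{l\ge0}(1-t)^{-l-1}N^l$.

For $\eta>0$, the vector $R(\eta)\ones$ is positive, so $A+\eta I$ is diagonally similar to an M-matrix with positive row sums. By (F), the entries of $\adj(rI+A+\eta I)$ are polynomials in $r$ with nonnegative coefficients. This persists as $\eta\to0$, whence $|\adj(A-tI)|\le\adj(rI+A)$ for $|t|=r$. If $r\le\mu/2$, then
\[
\frac{\det(rI+A)}{|\det(A-tI)|}\le\prod_j\frac{|\mu_j|+r}{|\mu_j|-r}\le e^{3\kappa r},
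\]
since each zero eigenvalue contributes the factor 1. This proves (b).

Finally, $A^{1/2}=\frac1\pi\int_0^\infty x^{-1/2}(I-xR(x))\,dx$. This is the usual integral formula \cite[Chapter 6]{higham} on the range of $A$, and both sides vanish on its kernel. The identity in (c) follows. For the inequality, restrict the integral to $(0,r)$ and use monotonicity.
\end{proof}

\section{Reduction to a scalar iteration}\label{sec:scalar}
\begin{definition}
Let $F(X,N)=\sum_W c_WW(X,N)$, where $W$ ranges over the finite products of two noncommuting letters and the $c_W\ge0$ are constants. Let $f(x,z)$ be the same series with scalar arguments. We call $X_{k+1}=F(X_k,N)$ a \emph{positive iteration} if
\begin{itemize}
\item[(i)] $f$ converges for $|x|,|z|<r_f$, for some $r_f>1$;
\item[(ii)] $f(g(z),z)=g(z)$ for $0\le z\le1$, and $f(x,z)\not\equiv x$.
\end{itemize}
Its \emph{speed} is the partial derivative $\beta=f_z(1,1)$.
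\end{definition}

The natural and U-based iterations are positive, with $\beta=1/2$ and $\beta=1$. More generally, consider any fixed formula built from $I$, $X$ and $N$ by sums, products, positive multiples and inverses $(I-M)^{-1}$, where $M$ is an intermediate result whose scalar value at $x=z=1$ is less than 1. It expands into a series with nonnegative coefficients that satisfies (i).

In Sections~\ref{sec:scalar}--\ref{sec:upper}, the letters $c,C$ denote positive constants that depend only on $f$ and may change from line to line. For $X_0=I$ we have $X_k=p_k(N)$, where
\[
p_0=1,\qquad p_{k+1}(z)=f(p_k(z),z).
\]
A \emph{probability generating function} (pgf) is a power series with nonnegative coefficients that sum to 1. The function $g$ is a pgf in which all the powers $z^l$, $l\ge1$, occur. Hence $|g(z)|<1$ for $|z|\le1$, $z\ne1$.

\begin{lemma}\label{lem:pgf}
For a positive iteration, $f(1,1)=f_x(1,1)=1$ and $f_{xx}(1,1)=2\beta>0$. Each $p_k$ is a pgf, and
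\[
p_k(z)-g(z)=\sqrt{1-z}\;\varphi_k(z),
\]
where $\varphi_k$ is a pgf. There is $b\ge1$, depending only on $f$, such that $\varphi_k(1-t)\ge e^{-bk\sqrt t}$ for $0\le t\le1/2$.
\end{lemma}
\begin{proof}
Condition (ii) reads $f(1-w,1-w^2)=1-w$. Expanding it to second order in $w$ gives the three equalities. If $\beta=0$, then $f$ is independent of $z$ and affine in $x$, so that $f=x$, which is excluded. By induction, $p_k$ is a pgf.

The divided difference $D(x,x',z)=(f(x,z)-f(x',z))/(x-x')$ has nonnegative coefficients, $D(1,1,1)=1$, and
\begin{equation}\label{eq:D}
p_{k+1}-g=D(p_k,g,z)\,(p_k-g).
\end{equation}
Therefore $\varphi_k=\prod_{i<k}D(p_i,g,z)$, which is a pgf. In particular, $p_i\ge g$ on $[0,1]$, so at $z=1-w^2$ each factor is at least $f_x(1-w,1-w^2)$. The latter function is smooth and positive for $0\le w\le2^{-1/2}$ and equals 1 at $w=0$. It is thus at least $e^{-bw}$ for some $b\ge1$.
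\end{proof}

We also need the behavior of $p_k$ slightly outside the unit disk. Put $y_k(t)=1-p_k(1-t)$, so that $I-X_k=y_k(A)$ and $y_k(0)=0$.

\begin{lemma}\label{lem:scalar}
For a positive iteration there are $t_0,\delta\in(0,1)$ with the following properties.
\begin{itemize}
\item[(a)] If $|t|\le t_0$ and $|\arg t|\le2\pi/3$, then $y_k(t)=\sqrt t\,\tanh S_k$, where $|S_k-\beta k\sqrt t|\le Ck|t|$.
\item[(b)] Every $y_k$ is analytic at each point of
\[
\Delta=\{t\ne0:\ |t-1|\le1+\delta,\ |\arg t|\le2\pi/3\},
\]
and $|\sqrt t-y_k(t)|\le C|t|^{1/2}\exp(-ck|t|^{1/2})$ on $\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Near $(1,1)$, the function $f(x,z)-x$ vanishes on the curve $z=2x-x^2$. It therefore equals $(z-2x+x^2)H(x,z)$, with $H$ analytic and $H(1,1)=\beta$. As long as $t$ and $y_k$ are small, this gives
\[
y_{k+1}=y_k+(t-y_k^2)H=\frac{y_k+th}{1+y_kh},\qquad h=\frac H{1-y_kH},
\]
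where $H$ is evaluated at $(1-y_k,1-t)$. On the closed sector $\Sigma=\{|\arg S|\le5\pi/12\}$, the function $1+e^{-2S}$ is bounded away from zero. Hence, for an absolute constant $C_0$,
\begin{equation}\label{eq:tanh}
|\tanh S|\le C_0,\qquad |1-\tanh S|\le C_0e^{-2\re S},\qquad S\in\Sigma .
\end{equation}

Let $w=\sqrt t$ and $S_0=0$. If $y_k=w\tanh S_k$ with $S_k\in\Sigma$, then $|y_k|\le C_0|w|$ and $h=\beta+O(|w|)$, uniformly in $k$. The addition formula gives $y_{k+1}=w\tanh S_{k+1}$, where
\[
S_{k+1}-S_k=\artanh(wh)=\beta w+O(|w|^2).
\]
Choose $t_0$ so small that the last remainder is at most $\beta|w|/4$. Since $|\arg w|\le\pi/3$ and $\arcsin(1/4)<\pi/12$, the increment lies in $\Sigma$ and has real part at least $\beta|w|/4$. By induction we obtain (a), together with $S_k\in\Sigma$ and $\re S_k\ge\beta k|w|/4$. By \eqref{eq:tanh}, the bound in (b) holds for $|t|\le t_0$.

Now let $\mathcal K=\{|z|\le1,\ |1-z|\ge t_0\}$, and choose $q<1$ with $|g|<q$ on $\mathcal K$. Since $f_{xx}(1,1)>0$, we have $D(1,q,1)<1$. Hence $\vartheta=D(r_1,q,r_1)<1$ for some $r_1\in(1,r_f)$. Fix $k_0$ with $2\vartheta^{k_0}\le1-q$. Cover $\mathcal K$ by open disks, centered in $\mathcal K$, on which $g,p_0,\dots,p_{k_0}$ are analytic and
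\[
|z|<r_1,\qquad |g|<q,\qquad |p_i|<r_1\quad(i\le k_0).
\]
On these disks $f(g,z)=g$ by analytic continuation. Induction with \eqref{eq:D} then gives $|p_k-g|\le2\vartheta^k$ and $|p_k|<r_1$ for all $k$. For small $\delta$, the disks cover $\{|z|\le1+\delta,\ |1-z|\ge t_0\}$, which proves the bound on the rest of $\Delta$. In both regions the arguments of $f$ stay inside its domain of convergence, so $y_k$ is analytic.
\end{proof}

\section{The lower bound}\label{sec:lower}
Given $1\ge\mu_1\ge\dots\ge\mu_{n-1}=\mu>0$, consider the Laplacian of a weighted directed path,
\begin{equation}\label{eq:B}
B=\begin{bmatrix}\mu_1&-\mu_1\\&\ddots&\ddots\\&&\mu_{n-1}&-\mu_{n-1}\\&&&0\end{bmatrix}.
\end{equation}
Its eigenvalue 0 is simple and $B\ones=0$. Define $\bm m=(m_i)$ by $m_i=\sum_{j=i}^{n-1}1/\mu_j$, so that $m_1=\kappa$ and $m_n=0$. For a stochastic matrix $X$, put
\[
\ell(X)=\max_i\,(\bm m-X\bm m)_i .
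\]
This measures the mean progress along the path in one transition of $X$. We have $\ell(I)=0$, and $\ell(X)\le q/\mu$ if $X$ has upper bandwidth $q$.

\begin{theorem}\label{th:lower}
Apply a positive iteration with speed $\beta$ to $A=B$.
\begin{itemize}
\item[(a)] For every stochastic $X_0$ and every $k\ge0$,
\[
\err(X_k)\ge1-\bigl(\ell(X_0)+\beta k\bigr)\sqrt{\pi/\kappa}.
\]
\item[(b)] If $X_0=I$ and $\mu\le1/2$, then for every $k\ge0$,
\[
\err(X_k)\ge c\exp\bigl(-C\min\{k^2/\kappa,\ k\sqrt\mu\}\bigr).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:res}(c) gives
\begin{equation}\label{eq:g1n}
g_{1n}=\frac1\pi\int_0^\infty r^{-1/2}\prod_j(1+r/\mu_j)^{-1}\,dr .
\end{equation}
The product lies between $e^{-\kappa r}$ and $(1+\kappa r)^{-1}$, so $(\pi\kappa)^{-1/2}\le g_{1n}\le\kappa^{-1/2}$.

Since $B\bm m=(1,\dots,1,0)^\top$, we have $\ell(N)=1$. For stochastic $X$ and $Y$, the identity $\bm m-XY\bm m=(\bm m-X\bm m)+X(\bm m-Y\bm m)$ shows that $\ell(XY)\le\ell(X)+\ell(Y)$. By Lemma~\ref{lem:pgf}, $F(X,N)$ is a convex combination of products of $X$ and $N$. It is therefore stochastic, and
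\[
\ell(F(X,N))\le f_x(1,1)\ell(X)+f_z(1,1)\ell(N)=\ell(X)+\beta .
\]
Also $(X\bm m)_1\le\kappa(1-x_{1n})$, whence $x_{1n}\le\ell(X)/\kappa$. Thus $(X_k)_{1n}\le(\ell(X_0)+\beta k)/\kappa$, and (a) follows.

For (b), look first at the trailing $2\times2$ block. We have $g_{n-1,n}=\sqrt\mu$ and $(G-X_k)_{n-1,n}=\sqrt\mu\,\varphi_k(1-\mu)$, so that
\begin{equation}\label{eq:gap}
\err(X_k)\ge e^{-bk\sqrt\mu}.
\end{equation}
It remains to prove $\err(X_k)\ge ce^{-Ck^2/\kappa}$. This follows from \eqref{eq:gap} if $k=0$ or $k\ge\kappa/(16b)$. We may thus assume $1\le k<\kappa/(16b)$, and in particular $\kappa>16$.

Let $T$ be the time that the Markov chain with transition matrix $N$ takes to go from 1 to $n$. It is a sum of independent geometric variables, with $\EE T=\kappa$ and $\operatorname{Var}T\le\kappa/\mu\le\kappa^2$. The inequalities of Cantelli and Markov give
\[
\PP(\kappa/2<T\le10\kappa)\ge1-\tfrac45-\tfrac1{10}=\tfrac1{10}.
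\]
Since $(N^l)_{1n}=\PP(T\le l)$, every pgf $p$ satisfies
\begin{equation}\label{eq:tail}
p(N)_{1n}=\EE\,\bar p(T-1),\qquad\text{where}\quad\sum_{j\ge0}\bar p(j)z^j=\frac{1-p(z)}{1-z}.
\end{equation}
Here $\bar p(j)$ is the sum of the coefficients of $p$ of index larger than $j$, so it is nonincreasing in $j$. For $p=g$ we have $\bar g(j)=4^{-j}\binom{2j}j\ge1/(2\sqrt{j+1})$.

Let $Z$ be a random variable with pgf $\varphi_k$. By Lemma~\ref{lem:pgf}, the sequence $\bar g-\bar p_k$ is the convolution of $\bar g$ with the law of $Z$. Hence
\begin{equation}\label{eq:conv}
\bar g(j)-\bar p_k(j)\ge\bar g(j)\,\PP(Z\le j)\ge0 .
\end{equation}
Combining these facts with $g_{1n}\le\kappa^{-1/2}$, we find
\[
\err(X_k)\ge\frac{(G-X_k)_{1n}}{g_{1n}}\ge\frac{\PP(Z\le\kappa/2)}{20\sqrt{10}}.
\]
Take $\sqrt t=2bk/\kappa+\sqrt{2/\kappa}$. Then $t\le1/2$ and $t\kappa/2\ge bk\sqrt t+1$, so that
\[
\PP(Z\le\kappa/2)\ge\varphi_k(1-t)-e^{-t\kappa/2}\ge(1-e^{-1})e^{-bk\sqrt t}.
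\]
Since $bk\sqrt t\le3b^2k^2/\kappa+1/2$, the proof is complete.
\end{proof}

For instance, let all $\mu_j=1/2$, so that $\lambda=1-2^{-1/2}<0.3$ for every $n$. By (a), the natural iteration with $X_0=I$ needs at least $\sqrt{2(n-1)/\pi}$ steps to bring the error down to $1/2$.

\begin{remark}
The delay is not caused by reducibility or lack of symmetry. Let $\mu_1<1$ and $X_0=I$, and add edges $i+1\to i$ of weight $\eta$ to the path. The entries $(1,n)$ and $(n-1,n)$ of $X_k$ and $G$ are continuous in $\eta$, and so is the spectrum. For any finite range of $k$, the bounds therefore persist with arbitrarily small loss. The new Laplacian is irreducible and diagonally similar to a symmetric M-matrix. For the latter, $\err(X_k)$ is the same, whereas $\|X_k-G\|_2\le Ce^{-ck\sqrt\mu}$ for every $n$ by Lemma~\ref{lem:scalar}.
\end{remark}

When many eigenvalues contribute to $\kappa$, the corner entry follows the same curve for all positive iterations. Only the time unit, set by $\beta$, changes.

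\begin{theorem}\label{th:theta}
Fix a positive iteration and let $X_0=I$. Let the matrix \eqref{eq:B} and the index $k$ vary so that $\kappa\mu\to\infty$ and $\beta k/\sqrt\kappa\to\sigma\in(0,\infty)$. Then
\[
\frac{(X_k)_{1n}}{g_{1n}}\longrightarrow\sum_{l\in\mathbb Z}(-1)^le^{-l^2\sigma^2}.
\]
\end{theorem}
\begin{proof}
The nonincreasing function $Q(v)=\sqrt\kappa\,\bar p_k(\lfloor\kappa v\rfloor)$ has Laplace transform $\sqrt\kappa\,y_k(1-e^{-x/\kappa})/x$. By Lemma~\ref{lem:scalar}(a), for each $x>0$ this tends to
\[
\frac{\tanh(\sigma\sqrt x)}{\sqrt x}=\sum_{l\in\mathbb Z}(-1)^l\,\frac{e^{-2|l|\sigma\sqrt x}}{\sqrt x},
\]
which is the Laplace transform of $Q_\infty(v)=(\pi v)^{-1/2}\sum_l(-1)^le^{-l^2\sigma^2/v}$. The continuity theorem \cite[Section XIII.1]{feller} gives $\int_0^vQ\to\int_0^vQ_\infty$ for all $v$. By monotonicity, $Q\to Q_\infty$ locally uniformly on $(0,\infty)$.

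Since $\operatorname{Var}(T/\kappa)\le1/(\kappa\mu)$, we have $T/\kappa\to1$ in probability. Hence $\sqrt\kappa\,\bar p_k(T-1)\to Q_\infty(1)$ in probability. By \eqref{eq:conv}, this variable is dominated by $\sqrt\kappa\,\bar g(T-1)$, which tends to $\pi^{-1/2}$ in probability. The mean of the latter is $\sqrt\kappa\,g_{1n}$, and it also tends to $\pi^{-1/2}$. Indeed, with $r=x/\kappa$, the product in \eqref{eq:g1n} tends to $e^{-x}$ and is at most $1/(1+x)$. Both families are therefore uniformly integrable, and \eqref{eq:tail} yields $\sqrt\kappa\,(X_k)_{1n}\to Q_\infty(1)$.
\end{proof}

\section{The upper bound}\label{sec:upper}
We now show that no matrix is essentially worse than \eqref{eq:B}. The eigenvalues may be complex, and neither irreducibility nor a positive null vector is required.

\begin{theorem}\label{th:upper}
For every positive iteration there are $c,C>0$ such that, for every $A$ as in Section~\ref{sec:prel}, of any order, the iterates with $X_0=I$ satisfy
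\[
\err(X_k)\le C\exp\bigl(-c\min\{k^2/\kappa,\ k\sqrt\mu\}\bigr),\qquad k\ge0 .
\]
\end{theorem}
\begin{proof}
Since $\err(I)\le1$, assume $k\ge1$. Take $\delta$, $\Delta$ and $c$ from Lemma~\ref{lem:scalar}(b), and let $0<\tau\le\delta\mu/4$. Then $\tau<\mu/2$, and $\tau<\delta$ because $\mu\le2$. Let $\Gamma$ be the boundary of $\{t\in\Delta:|t|\ge\tau\}$. The spectrum of $A$ lies in the disk $|t-1|\le1$, so $\Gamma$ encloses all the nonzero eigenvalues. Since 0 is semisimple and $y_k(0)=0$,
\[
X_k-G=\frac1{2\pi\mathrm i}\oint_\Gamma\bigl(\sqrt t-y_k(t)\bigr)(tI-A)^{-1}\,dt .
\]
By Lemma~\ref{lem:scalar}(b), for $i\ne j$ we have
\[
|(X_k-G)_{ij}|\le Ce^{-ck\sqrt\tau}\oint_\Gamma|t|^{1/2}\,\bigl|(tI-A)^{-1}\bigr|_{ij}\,|dt| .
\]
We split $\Gamma$ into three parts and apply Lemma~\ref{lem:res} to each.
\begin{itemize}
\item On the arc $|t|=\tau$, parts (b) and (c) bound the integral by
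\[
2\pi e^{3\kappa\tau}\tau^{3/2}R(\tau)_{ij}\le3\pi^2e^{3\kappa\tau}g_{ij}.
\]
\item On the two segments $\arg t=\pm2\pi/3$ we have $|t-1|\ge1+|t|/2$. Parts (a) and (c) give the bound
\[
2\int_0^\infty r^{1/2}R(r/2)_{ij}\,dr=2^{5/2}\pi g_{ij}.
\]
\item On the arc $|t-1|=1+\delta$ we have $|t|\le3$. Parts (a) and (c) give the bound $4\pi\sqrt3\,R(\delta)_{ij}\le Cg_{ij}$.
\end{itemize}
Thus $\err(X_k)\le C\exp(3\kappa\tau-ck\sqrt\tau)$. Choose $\sqrt\tau=\min\{ck/(6\kappa),\ \sqrt{\delta\mu}/2\}$. The exponent is then at most $-ck\sqrt\tau/2$, which proves the claim.
\end{proof}

Solving the bounds of Theorems~\ref{th:lower}(b) and~\ref{th:upper} for $k$ gives the worst-case number of steps for each spectrum.

\begin{corollary}\label{cor}
For every positive iteration there are $\epsilon_0,c,C>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $\mu_1,\dots,\mu_{n-1}\in(0,1]$ with $\mu\le1/2$, and let $X_0=I$. Let $k_\epsilon$ be the least $k$ such that $\err(X_k)\le\epsilon$ for all matrices $A=I-N$, $N\ge0$, with eigenvalues $0,\mu_1,\dots,\mu_{n-1}$. Then
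\[
c\le\frac{k_\epsilon}{\sqrt{\kappa\log(1/\epsilon)}+\mu^{-1/2}\log(1/\epsilon)}\le C .
\]
\end{corollary}

\begin{remark}
The rates of \cite{due} hold for all $X_0\ge0$ that fix the right and left Perron vectors of $N$. Theorem~\ref{th:upper} does not extend to all such $X_0$. Let
\[
\bm v^\top=(\eta,\eta,1-2\eta),\qquad N=\tfrac12(I+\ones\bm v^\top),\qquad
X_0=\begin{bmatrix}1/2&1/2&0\\1/2&1/2&0\\0&0&1\end{bmatrix}.
\]
Then $X_0\ones=\ones$, $\bm v^\top X_0=\bm v^\top$, the eigenvalues of $A$ are $0,\frac12,\frac12$, and $g_{12}=\eta/\sqrt2$. In the natural iteration the diagonal entries stay at least $1/4$, so $(X_k)_{12}\ge4^{-k}/2$. The number of steps is therefore unbounded as $\eta\to0$.
\end{remark}

\section{On the attainable accuracy in floating point}\label{sec:fp}
In this section $X_0=I$ and, as in \cite{due}, 1 is a simple eigenvalue of $N$ with an eigenvector $\bm u>0$. Recall that $\lambda<1$ is the second largest modulus of the eigenvalues of $G$.

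The arithmetic is binary with $p\ge53$ digits, without underflow or overflow. We write $\fl$ for rounding to nearest, $u=2^{-p}$ for the unit roundoff, and $\wh X_k$ for the computed iterates. The map $\fl$ is nondecreasing. If $s$ is a power of 2, the floating point numbers in $[s/2,s]$ have spacing $us$.

\subsection{The natural iteration}
In the next example, the contributions of 64 light edges are lost at every step, and the iteration never restores them.

\begin{theorem}\label{th:nat}
Let $\mu$ be an integer power of $4$ with $2^9u\le\mu\le1/4$, and consider the exactly representable stochastic matrix
\[
N=\begin{bmatrix}1-4u&\frac u{16}\ones^\top&0\\[2pt]\frac34\ones&\frac14I_{64}&0\\[2pt]\mu&0&1-\mu\end{bmatrix},
\]
for which $1-\lambda=\sqrt\mu$. Run the natural iteration by summing the terms of each entry of $\wh X_k^2$ in increasing order of the index, adding the entry of $N$, and halving. Then
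\[
\liminf_{k\to\infty}\err(\wh X_k)\ge\frac{\sqrt u}{5(1-\lambda)} .
\]
If, in addition, $\mu\le2^{-24}$, then $\err(\wh X_k)\ge u/(1-\lambda)^2$ for every $k$.
\end{theorem}
\begin{proof}
The distinct eigenvalues of $A$ are $0,\mu,\frac34,\frac34+4u$, which gives $\lambda$. Each term undergoes at most 67 roundings in a step, so
\begin{equation}\label{eq:step}
0\le\wh X_{k+1}\le(1+68u)\tfrac12(\wh X_k^2+N).
\end{equation}
The last column of $\wh X_k$ is zero above the diagonal, so the leading $65\times65$ block evolves on its own.

\emph{The leading block.} Define $a_0=1$ and $a_{k+1}=\frac12\fl(\fl(a_k^2)+(1-4u))$. The map $a_k\mapsto a_{k+1}$ is nondecreasing, it lowers 1, and it does not lower $3/4$. Hence $a_k$ is nonincreasing and $a_k\ge3/4$. If $a_k=1-2ku$ and $(2ku)^2<u/2$, then $\fl(a_k^2)=1-4ku$ and $a_{k+1}=1-2(k+1)u$. Therefore
\[
a_k\le1-\eta_k,\qquad\eta_k=\min\{2ku,\sqrt{u/2}\}.
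\]
We claim that, for $k\ge1$,
\begin{itemize}
\item the entry $(1,1)$ of $\wh X_k$ equals $a_k$;
\item for $2\le j\le65$, its entries $(1,j)$ and $(j,1)$ are at most 3 times those of $N$;
\item its central block has row and column sums at most $5/8$.
\end{itemize}
This holds for $k=1$, where the leading block of $\frac12(I+N)$ is computed exactly. Assume it for $k$. Each product $(\wh X_k)_{1j}(\wh X_k)_{j1}$ with $j\ge2$ is at most $27u/64<u/2$, also after rounding. Adding it to $\fl(a_k^2)\in[1/2,1]$ has no effect, so the new entry $(1,1)$ is $a_{k+1}$. The other two properties follow from \eqref{eq:step}, because
\[
(1+68u)\tfrac12\bigl(\tfrac{13}8\cdot3+1\bigr)\le3,\qquad
(1+68u)\tfrac12\bigl(\tfrac{25}{64}+27u+\tfrac14\bigr)\le\tfrac58 .
\]

\emph{The last row.} Put $n=66$, $s=\sqrt\mu$, $s_1=(\mu-\frac32u)^{1/2}$ and $\alpha=500u/s$. Since $u/\mu\le2^{-9}$,
\begin{equation}\label{eq:ratio}
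(1+\alpha)s/s_1\le1+0.76\,u/\mu+501\,u/s\le2 .
\end{equation}
Define $y_0=v_0=0$ and
\[
y_{k+1}=\Bigl(1-\frac{y_k}2\Bigr)y_k+\frac{s_1^2}2,\qquad
v_{k+1}=\Bigl(1-\frac{y_k+\eta_k}2\Bigr)v_k+\frac{s_1^2}2 .
\]
By induction, $0\le v_k\le y_k\le s_1$. The entry $(n,n)$ is computed with two roundings, whose absolute errors before halving are at most $u/2$ and $u$. Hence $(\wh X_k)_{nn}\le1-y_k$.

Let $c_k=(\wh X_k)_{n1}$ and $z_k=\sum_{j=2}^{65}(\wh X_k)_{nj}$. We show by induction that
\begin{equation}\label{eq:cz}
c_k\le(1+\alpha)\mu v_k/s_1^2,\qquad z_k\le66us .
\end{equation}
This holds for $k=0$. If it holds for $k$, then $c_k\le2s$ by \eqref{eq:ratio}, and \eqref{eq:step} gives
\begin{align*}
z_{k+1}&\le(1+68u)\tfrac12\bigl(12uc_k+\tfrac{13}8z_k\bigr)\le66us,\\
c_{k+1}&\le(1+68u)\Bigl[\Bigl(1-\frac{y_k+\eta_k}2\Bigr)c_k+\frac98z_k+\frac\mu2\Bigr]
\le\Bigl(1-\frac{y_k+\eta_k}2\Bigr)c_k+\frac\mu2+250us .
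\end{align*}
In the last step we used that the square bracket is at most $2.3s$. Since $250us=\alpha\mu/2$, this proves \eqref{eq:cz} for $k+1$.

\emph{The error.} The off-diagonal entries in the last row of $G$ sum to $1-g_{nn}=s$. With $r_k=1-v_k/s_1\in[0,1]$, equations \eqref{eq:ratio} and \eqref{eq:cz} give
\begin{equation}\label{eq:err}
\err(\wh X_k)\ge1-\frac{c_k+z_k}s\ge r_k-0.76\,\frac u\mu-540\,\frac us .
\end{equation}
Moreover $r_0=1$ and, since $y_k\ge s_1(1-r_k)$ and $\eta_k\le s$,
\begin{equation}\label{eq:r}
r_{k+1}=r_k+\tfrac12(y_k+\eta_k)(1-r_k)-\tfrac12s_1\ge\bigl(1-\tfrac32s\bigr)r_k+\tfrac12\eta_k .
\end{equation}
Thus $\liminf r_k\ge\sqrt{u/2}/(3s)>0.235\sqrt u/s$. The two terms subtracted in \eqref{eq:err} sum to less than $0.035\sqrt u/s$, which proves the first claim.

Finally, let $s\le2^{-12}$. For $k\le3/s$, equation \eqref{eq:r} gives $r_k\ge e^{-5}>2u/\mu$. For $k\ge3/s$ we have $\eta_k\ge6u/s$, so \eqref{eq:r} preserves the inequality $r_k\ge2u/\mu$. Since $540u/s\le0.14\,u/\mu$, the second claim follows from \eqref{eq:err}.
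\end{proof}

In IEEE double precision, the choice $\mu=1/4$ gives $\lambda=1/2$, and yet the error eventually exceeds $4\cdot10^{-9}$. With $\mu=2^{-44}$, every iterate has error at least $2^{-9}\approx2\cdot10^{-3}$, while $u/(1-\lambda)=2^{-31}\approx5\cdot10^{-10}$. In the second case no stopping rule can help.

\subsection{The U-based iteration}
The triplet-based implementation \cite[Algorithm 3]{due} ignores the diagonal of the current iterate. It evaluates
\[
\Phi(X)=(2I-\widetilde X)^{-1}N,
\]
where $\widetilde X$ has the off-diagonal entries of $X$ and satisfies $\widetilde X\bm u=\bm u$. The GTH-like solver involves no cancellation, so there is $\theta$, depending only on $n$, such that
\begin{equation}\label{eq:model}
e^{-\theta u}\Phi(\wh X_k)\le\wh X_{k+1}\le e^{\theta u}\Phi(\wh X_k);
\end{equation}
see \cite{axy,oc}. We show that a block of steps contracts the component-wise error near $G$. The degree count in the proof is the device of \cite{oc}.

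\begin{theorem}\label{th:U}
There is an absolute constant $C$ with the following property. Let $K=\lceil Cn^2\log n/(1-\lambda)\rceil$, and assume \eqref{eq:model} and $16n^3K\theta u\le1$. Then
\[
\err(\wh X_k)\le2^{-k/K}+8nK\theta u,\qquad k\ge K .
\]
\end{theorem}
\begin{proof}
After a diagonal similarity we may take $\bm u=\ones$. Let $X\ge0$, and let $T_k$ be the block tridiagonal matrix with $k$ diagonal blocks $2I,\dots,2I,2I-\widetilde X$, superdiagonal blocks $-I$ and subdiagonal blocks $-N$. Block elimination from the bottom gives $\Phi^k(X)=(T_k^{-1})_{11}N$, where the subscript denotes the leading block. The row sums of $T_k$ are 0 or 1, and $X$ occurs in only $n$ rows. By (F), each entry of $\Phi^k(X)$ is a quotient of two polynomials in the off-diagonal entries of $X$, with nonnegative coefficients and degree at most $n$.

It follows that every $\Phi^k$ is $2n$-Lipschitz for the distance
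\[
d(X,X')=\max_{i\ne j}|\log(x_{ij}/x'_{ij})|,
\]
where common zeros are ignored. Telescoping \eqref{eq:model}, we obtain
\begin{equation}\label{eq:tele}
d\bigl(\wh X_{k+l},\Phi^l(\wh X_k)\bigr)\le2nl\theta u .
\end{equation}

Let $\mathcal P$ be the set of pairs $i\ne j$ with $g_{ij}>0$, that is, of pairs joined by a path in the graph of $N$. The map $\Phi$ preserves the property of having off-diagonal support in $\mathcal P$. In the coordinates $\xi_{ij}=\log(x_{ij}/g_{ij})$, $(i,j)\in\mathcal P$, it becomes a map $\Psi$ with $\Psi(0)=0$. We use the maximum norm and write $J=\Psi'(0)$. Each component of $\Psi^k$ is a difference of two functions $\log\sum_\nu c_\nu e^{\nu\cdot\xi}$, with $c_\nu\ge0$ and $\|\nu\|_1\le n$. The second derivative of such a function in a unit direction is a variance, and lies in $[0,n^2]$. Therefore
\begin{equation}\label{eq:taylor}
\|J^k\|\le2n,\qquad\|\Psi^k(\xi)-J^k\xi\|\le\tfrac12n^2\|\xi\|^2 .
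\end{equation}

The matrix $J$ is similar to the restriction of $E\mapsto(2I-G)^{-1}EG$ to an invariant subspace of $\{E:E\ones=0\}$, so $\rho(J)\le\lambda$. For $K_0=\lceil\log(16n^3)/(1-\lambda)\rceil$, the eigenvalues of $J^{K_0}$ have modulus at most $1/(16n^3)$. The moduli of the nonleading coefficients of its characteristic polynomial thus sum to at most
\[
\bigl(1+1/(16n^3)\bigr)^{n^2}-1\le1/(8n).
\]
The Cayley--Hamilton theorem and \eqref{eq:taylor} give $\|J^K\|\le1/4$ whenever $K\ge n^2K_0$, which holds for large $C$. Hence $\|\Psi^K(\xi)\|\le\frac12\|\xi\|$ for $\|\xi\|\le1/(2n^2)$.

Since $\sqrt\mu\ge1-\lambda$ and $\kappa\le n/\mu$, Theorem~\ref{th:upper} gives $d(\Phi^k(I),G)\le1/(4n^2)$ for $k\ge K$, again for large $C$. Put $\omega=2nK\theta u\le1/(8n^2)$ and $d_k=d(\wh X_k,G)$. By \eqref{eq:tele},
\[
d_k\le\frac1{4n^2}+2\omega\le\frac1{2n^2}\qquad(K\le k<2K),
\]
and $d_{k+K}\le\frac12d_k+\omega$ whenever $d_k\le1/(2n^2)$. By induction, $d_k\le2\omega+2^{1-\lfloor k/K\rfloor}/(4n^2)$ for $k\ge K$. The claim follows from $\err(\wh X_k)\le2d_k$.
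\end{proof}

The factor $1/(1-\lambda)$ cannot be removed, even for $n=2$.

\begin{theorem}\label{th:Ulow}
Let $s$ be a power of $2$ with $\sqrt u\le s\le1/16$. Let $N=\left[\begin{smallmatrix}1-s^2&s^2\\0&1\end{smallmatrix}\right]$ and $\bm u=\ones$, so that $1-\lambda=s$. Then the triplet-based U-based iteration has $\err(\wh X_k)\ge u/(2(1-\lambda))$ for every $k$.
\end{theorem}
\begin{proof}
We have $g_{12}=s$. The computed entry $(1,2)$ starts at 0 and is updated by
\[
\psi(x)=\fl\bigl(\fl(s^2+x)/\fl(1+x)\bigr).
\]
The number $x_*=s-u/2$ is representable, and it suffices to show that $\psi(x)\le x_*$ for $0\le x\le x_*$.

If $x\le s-u$, the exact quotient is $s-(s-x)(1-s)/(1+x)\le s-\frac{15}{17}u$. Rounding adds at most $4us\le u/4$, so $\psi(x)\le x_*$.

If $s-u<x\le x_*$, then $\fl(1+x)=1+s$. Also $\fl(s^2+x)\le s^2+x_*$, since the latter is a multiple of $2us$ in $[s,2s]$ and is therefore representable. The quotient is thus at most $x_*+us/(2+2s)$, which rounds to $x_*$.
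\end{proof}

\section{Conclusions}\label{sec:concl}
For positive iterations started from the identity, the number of steps needed for component-wise accuracy is controlled by two spectral quantities, $\mu$ and $\kappa$. For small tolerances and nonzero eigenvalues in $(0,1]$ with $\mu\le1/2$, the worst case is of order \eqref{eq:count}. Another fixed positive iteration can therefore gain only a constant factor over the two methods of \cite{due}. We have not determined the worst case for each prescribed complex spectrum.

In floating point, the absence of cancellation does not make an iteration self-correcting. The natural iteration is a counterexample. The triplet-based U-based iteration does correct itself when the precision is high enough, and for fixed $n$ its worst-case limiting accuracy is of order $u/(1-\lambda)$.

\end{document}
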